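# The minimum transmission rate for event-triggering control with peak- and average-bounded delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum payload rate for exponential estimation and stabilization of a linear plant over $m$ parallel channels with adversarial delay is determined exactly. The sensor measures the full state, clocks are synchronized, receptions are acknowledged, and each channel carries one packet at a time. Delays are at most $\gamma\le\infty$, and their average over any window is at most $\mu$, up to an arbitrary finite burst allowance. The necessary condition holds for all deterministic causal strategies. It is attained by one strategy that knows none of the delay parameters and is built from non-explicit block codes. Let $h$ be the entropy rate of the plant at the prescribed decay rate. When packet sizes are predictable and may be zero, the minimum is $\max\{0,h-m/\gamma\}$ under a peak bound alone, and $\max\{0,h-m/(e\mu\ln2)\}$ under an average bound alone. For every minimum packet size and every finite $\mu$, it is strictly below $h$ whenever $h>0$.

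## I. Introduction

A controller can stabilize a linear plant only if it acquires information at least as fast as the plant generates it [1], [2]. When transmissions are event-triggered, part of this information travels in the transmission times, and without delay the payload rate can be made arbitrarily small [3]. Delay blurs these times, which raises the question of how much payload is then needed.

Khojasteh, Tallapragada, Cortés and Franceschetti [4], [5] study this question for a rule that transmits when the estimation error reaches a decaying threshold. For plants with real eigenvalues, one channel per coordinate, and a known delay bound, they give a necessary rate and a sufficient rate [4, Theorems 6 and 7]. The two do not match, both concern that particular rule, and the first needs an assumption on the quantizer. For large delays both exceed the entropy rate. Scalar plants with disturbances are treated in [6], again for threshold rules and with a gap. Related bit-rate conditions for scalar plants appear in [7], [8].

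Two other works allow general encoders. Pearson, Hespanha and Liberzon [9] characterize stabilizability with a rate-limited stream of symbols, one of which is free. Khojasteh, Franceschetti and Ranade [10] consider a scalar plant, empty packets, independent random delays and convergence in probability. Their conditions are essentially tight for exponential delays. They leave open the combination of timing with payload, vector plants, and disturbances.

Here we determine the minimum rate over all deterministic causal strategies, for acknowledged channels that carry one packet at a time. This improves on [4], [5] in three ways.

1. The necessary and sufficient rates coincide, for every real state matrix, every number of channels and every minimum packet size.
2. The delay may be unbounded. We impose a bound on its windowed average, with or without a peak bound. The model of [4] is the case in which the two bounds are equal.
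3. The delay bounds need not be known. One strategy is optimal for all of them at once, with convergence guaranteed for every admissible realization.

We also show that, for known delay parameters, the same threshold governs boundedness under bounded disturbances.

The proofs draw on the theory of timing channels. Anantharam and Verdú [11] showed that an exponential server with mean service time $\mu$ has capacity $1/(e\mu)$ nats per second. Our waiting-time distribution extends their mixture of an atom and an exponential. Sundaresan and Verdú [12] obtained achievable rates with random codes against a server that adds delay of bounded mean. Releasing packets on a grid is a jamming strategy studied by Giles and Hajek [13], and slotted codes for bounded delay appear in [14], [15]. Producing a short list and resolving it through feedback goes back to Elias [16] and Ahlswede [17]. What is needed here in addition is an exact worst-case guarantee under both delay bounds, against delays that may depend on the transmitted signal, with the payload charged separately.

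*Notation.* We write $\log$ and $\ln$ for logarithms to base $2$ and $e$, and $r^+=\max\{r,0\}$. The set of positive integers is $\mathbb N$, the Euclidean ball of radius $r$ about the origin is $\mathcal B(r)$, and $\operatorname{vol}$ is Lebesgue measure. The letter $c$ denotes constants that do not depend on time.

## II. Problem formulation

*System model.* The plant is
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)\in\mathcal B(L)\subset\mathbb R^n, \tag{1}$$
where $L>0$ is known and $A$ is any real matrix, with eigenvalues $\lambda_1,\dots,\lambda_n$. For a prescribed decay rate $\sigma\ge0$, let
$$H=\sum_{i=1}^n(\operatorname{Re}\lambda_i+\sigma)^+,\qquad h=\frac{H}{\ln 2}.$$
The sensor measures $x$ exactly and shares a clock with the controller.

*Triggering times and communication delay.* There are $m\ge1$ channels. A packet is a binary string of length at least $g_0$, where $g_0\ge0$ is a given integer. On each channel, packet $k$ is sent at time $t_s^k$ and received intact at $t_c^k=t_s^k+\Delta_k$. A channel carries one packet at a time, so $t_s^k\ge t_c^{k-1}$, with $t_c^0=0$. The sensor learns each reception time when it occurs, as in [6], [10].

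Let $0<\mu\le\gamma\le\infty$ with $\mu$ finite, and let $0\le\beta<\infty$. A delay realization belongs to $\mathcal D(\gamma,\mu,\beta)$ if, on every channel and for all $k$, $j$ and $N$,
$$0\le\Delta_k\le\gamma,\qquad \sum_{k=j+1}^{j+N}\Delta_k\le N\mu+\beta. \tag{2}$$
The second condition has the form of an average dwell-time constraint [18], with burst allowance $\beta$. Let $\mathcal D(\gamma,\mu)$ be the union of these classes over $\beta$. When $\mu=\gamma$, only the peak bound of [4] remains.

*Strategies.* The *record* $y_t$ lists the channel, reception time and content of each packet received in $[0,t]$. A strategy is deterministic and causal in the following sense. The input $u$ and the estimate $\hat x$ on $[0,t]$ are functions of $y_t$. The sensor decides when and what to send from $x(0)$ and the receptions so far. No triggering rule or estimator structure is imposed.

A packet's size can itself convey information, so we treat two conventions.

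- *Predictable sizes* ($\kappa=0$). The size of a packet is a function of its channel, its reception time and the strictly earlier receptions. This includes constant sizes.
- *Free sizes* ($\kappa=1$). Sizes may depend on the state.

Let $z=x-\hat x$. A strategy is *$\sigma$-convergent* on $\mathcal D(\gamma,\mu,\beta)$ if there is a constant $c$ such that
$$\|z(t)\|\le c\,e^{-\sigma t}\quad\text{for all }t\ge0, \tag{3}$$
for all $x(0)\in\mathcal B(L)$ and all delays in that class. It is $\sigma$-convergent on $\mathcal D(\gamma,\mu)$ if this holds for every $\beta$, with $c$ allowed to depend on $\beta$. The choice $\hat x\equiv0$ is permitted, so a necessary condition for (3) is also necessary for the same decay of $x$.

*Information transmission rate.* If $b_s(t)$ is the number of bits sent on all channels up to time $t$, then
$$R_s=\limsup_{t\to\infty}\frac{b_s(t)}{t}.$$

*The critical rate.* For $\theta>0$, let $Z(\theta)=\int_0^\gamma e^{-\theta s}ds$. The density $e^{-\theta s}/Z(\theta)$ on $[0,\gamma]$ has mean
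$$\nu(\theta)=\frac1\theta-\frac{\gamma}{e^{\theta\gamma}-1},$$
where the last term is zero if $\gamma=\infty$. This mean decreases strictly from $\gamma/2$ to $0$. Let $\theta_0$ solve $\nu(\theta_0)=\mu$ if $\mu<\gamma/2$, and let $\theta_0=0$ otherwise. For $a,\eta>0$, define
$$\psi(a)=\max_{\theta\ge a}\{-\theta\mu-\ln(aZ(\theta))\},\qquad \chi(\eta)=-g_0\eta-\kappa\ln(1-e^{-\eta}). \tag{4}$$
The expression in braces has derivative $\nu(\theta)-\mu$, so the maximum is attained at $\theta(a)=\max\{a,\theta_0\}$. Thus $\nu(\theta(a))\le\mu$, with equality if $\theta(a)>a$.

For $a\ge\theta_0$ we have $\psi(a)=-a\mu-\ln(1-e^{-a\gamma})$, and for $a\le\theta_0$ the function $\psi(a)+\ln a$ is constant. Hence $\psi$ is a continuous decreasing bijection from $(0,\infty)$ onto $\mathbb R$. Let $a_\eta$ solve $\psi(a_\eta)+\chi(\eta)=0$, and let $a_0$ solve $\psi(a_0)=0$. The critical rate is
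$$R^*(\gamma,\mu)=\sup_{\eta>0}\frac{(H-ma_\eta)^+}{\ln2+\eta}. \tag{5}$$
Closed forms are given in Section V.

## III. Necessary condition on the transmission rate

**Theorem 1.** *Consider the model of Section II and let $R<R^*(\gamma,\mu)$. There is a finite $\beta$ with the following property. For every strategy that is $\sigma$-convergent on $\mathcal D(\gamma,\mu,\beta)$, and for almost every $x(0)\in\mathcal B(L)$, some delay realization in $\mathcal D(\gamma,\mu,\beta)$ gives*
$$\liminf_{t\to\infty}\frac{b_s(t)}{t}\ge R.$$

The proof uses delays that round some receptions to a coarse grid and scatter the others over a fine grid. The next lemma fixes the proportions.

**Lemma 1.** *Let $\gamma<\infty$ and $a,\epsilon>0$. There are $K\in\mathbb N$, steps $\delta_1,\dots,\delta_K>0$, and a finite set $\mathcal J\subset\mathbb N^K$ such that every $j\in\mathcal J$ satisfies $\max_k\delta_kj_k\le\gamma$ and $\sum_k\delta_kj_k\le K\mu$, and*
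$$|\mathcal J|\prod_{k=1}^K(e^{a\delta_k}-1)\ge e^{-K(\psi(a)+\epsilon)}. \tag{6}$$

*Proof.* Put $\theta=\theta(a)$, $\nu=\nu(\theta)$, and $q=(\mu-\nu)/(\gamma-\nu)\in[0,1]$. Let $K_1=\lfloor qK\rfloor$ and $K_2=K-K_1$, so that $K_1\gamma+K_2\nu\le K\mu$.

For the first $K_1$ indices, take $\delta_k=\gamma$ and $j_k=1$. For the others, take $\delta_k=\delta$ and allow all positive integers $j_k$ for which the vector $(\delta j_k)_{k>K_1}$ lies in
$$P=\Big\{v\in[0,\gamma]^{K_2}:\ \sum_k v_k\le K_2\nu\Big\}.$$
Both constraints on $j$ hold. Since $P$ is a convex body, $\delta^{K_2}|\mathcal J|\to\operatorname{vol}P$ as $\delta\to0$. If $q=1$, then $K_2=0$ and we read both quantities as $1$.

Suppose $q<1$, and take $K_2$ independent variables with density $e^{-\theta s}/Z(\theta)$ on $[0,\gamma]$. By the central limit theorem, their sum lies in $[K_2\nu-\sqrt{K_2},K_2\nu]$ with probability bounded away from zero as $K\to\infty$. On that event their joint density is at most $Z(\theta)^{-K_2}e^{-\theta(K_2\nu-\sqrt{K_2})}$. Therefore
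$$\ln\operatorname{vol}P\ge K_2\big(\theta\nu+\ln Z(\theta)\big)-o(K).$$

Now use $e^{a\delta}-1\ge a\delta$, and choose first $K$ large and then $\delta$ small. The logarithm of the left side of (6), divided by $K$, is then at least
$$q\ln(e^{a\gamma}-1)+(1-q)\big(\theta\nu+\ln(aZ(\theta))\big)-\epsilon. \tag{7}$$
If $\theta>a$, then $\nu=\mu$ and $q=0$, so (7) equals $-\psi(a)-\epsilon$. If $\theta=a$, the same value follows from $\ln(e^{a\gamma}-1)=a\gamma+\ln(aZ(a))$ and $q\gamma+(1-q)\nu=\mu$. ∎

*Proof of Theorem 1.* We may assume $R>0$. By (5), we can choose $\eta>0$ and then $a$ slightly larger than $a_\eta$ so that
$$ma+(\ln2+\eta)R<H,\qquad \psi(a)+\chi(\eta)<0. \tag{8}$$
If $\gamma=\infty$, replace it by a large finite value $\gamma'$. This shrinks the delay class and increases $\psi(a)$ by at most $-\ln(1-e^{-a\gamma'})$, so (8) is preserved. Apply Lemma 1 with $\epsilon<-\psi(a)-\chi(\eta)$, extend $\delta_k$ periodically in $k$, and set $\beta=2K\mu$.

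*Step 1: the delays.* For each channel and each successive group of $K$ packets, draw a pattern uniformly and independently from $\mathcal J$. This assigns an integer $j_k$ to packet $k$. If the sensor waits $W_k=t_s^k-t_c^{k-1}$, deliver the packet so that
$$D_k:=t_c^k-t_c^{k-1}=\delta_k\big(\lfloor W_k/\delta_k\rfloor+j_k\big). \tag{9}$$
Then $0<\Delta_k\le\delta_kj_k$. A window of packets consists of complete groups and at most two partial ones, so (2) holds. Delays of packets that are never sent are set to zero. By causality, each draw thus defines a realization in $\mathcal D(\gamma,\mu,\beta)$.

For $T\in\mathbb N$, let $\mathcal Y_T$ be the countable set of records $y_T$ that can arise in this way from some initial state. For $y\in\mathcal Y_T$, let $N_i(y)$ be the number of packets on channel $i$, and let $b(y)$ be the total number of bits.

The pair $(x(0),y)$ determines the transmission times of the packets in $y$, and hence, by (9), their integers $j_k$. Thus, for every fixed $x(0)$,
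$$\Pr\{y_T=y\}\le\pi(y):=\prod_{i=1}^m|\mathcal J|^{-\lfloor N_i(y)/K\rfloor}. \tag{10}$$

*Step 2: counting records.* We claim that
$$\sum_{y\in\mathcal Y_T}\pi(y)e^{-(\ln2+\eta)b(y)}\le c\,e^{maT}. \tag{11}$$
Fix the reception times on all channels, and sum over the contents in reverse chronological order. If $\kappa=1$, each packet contributes at most $\sum_{g\ge g_0}e^{-\eta g}=e^{\chi(\eta)}$. If $\kappa=0$, its size $g$ is fixed by the earlier contents, and it contributes at most $e^{-\eta g}\le e^{\chi(\eta)}$.

Next, sum over the reception times. On each channel $\sum_kD_k\le T$, so $1\le e^{aT}\prod_ke^{-aD_k}$. Moreover, $D_k\in\delta_k\mathbb N$. The left side of (11) is therefore at most
$$e^{maT}\left(\sum_{N\ge0}|\mathcal J|^{-\lfloor N/K\rfloor}\prod_{k=1}^N\frac{e^{\chi(\eta)}}{e^{a\delta_k}-1}\right)^m.$$
By (6), increasing $N$ by $K$ multiplies a term by at most $e^{K(\chi(\eta)+\psi(a)+\epsilon)}<1$. The series converges, which proves (11).

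*Step 3: volume.* A record $y\in\mathcal Y_T$ determines $\hat x(T)$ and the input on $[0,T]$. By (3), every initial state that can produce $y$ lies in a set
$$E_y=\{\xi\in\mathcal B(L):\ \|e^{AT}\xi-v_y\|\le ce^{-\sigma T}\}$$
for some vector $v_y$. Project onto the spectral subspace of the eigenvalues with $\operatorname{Re}\lambda_i+\sigma>0$. On this subspace $e^{(A+\sigma I)T}$ has determinant $e^{HT}$, and the complementary component of $\xi$ is bounded. Hence $\operatorname{vol}E_y\le ce^{-HT}$. Define
$$f_T(\xi)=\sum_{y\in\mathcal Y_T:\ b(y)\le RT}\pi(y)\mathbf 1_{E_y}(\xi).$$
By (11),
$$\int f_T\le c\exp\{[ma+(\ln2+\eta)R-H]T\},$$
which is summable over $T$ by (8). So $\sum_Tf_T(x(0))<\infty$ for almost every $x(0)$.

For such an initial state, (10) gives $\Pr\{b(y_T)\le RT\}\le f_T(x(0))$. By the Borel–Cantelli lemma, almost every draw has $b(y_T)>RT$ for all large $T$. Since $b_s(t)\ge b(y_{\lfloor t\rfloor})$, the result follows. ∎

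**Remark 1.** No assumption on the precision of the quantizer is used. In contrast with [4, Theorem 6], the bound applies whatever the triggering rule.

## IV. Sufficient condition on the transmission rate

**Theorem 2.** *Consider the model of Section II. There is one strategy, depending only on $A,B,L,\sigma,m,g_0,\kappa$, such that for every pair $(\gamma,\mu)$:*

1. *the strategy is $\sigma$-convergent on $\mathcal D(\gamma,\mu)$;*
2. *$R_s\le R^*(\gamma,\mu)$ for every $x(0)\in\mathcal B(L)$ and every delay realization in $\mathcal D(\gamma,\mu)$.*

*If all eigenvalues of $A-BF$ have real part less than $-\sigma$, then with $u=-F\hat x$ the state $x$ also satisfies a bound of the form (3).*

Together with Theorem 1, this shows that $R^*(\gamma,\mu)$ is the minimum worst-case rate among strategies that are $\sigma$-convergent on $\mathcal D(\gamma,\mu)$.

### A. Codes for known delay bounds

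We first construct waiting times that the controller can identify up to a short list. A word $w\in[0,\infty)^N$ is *consistent* with $D\in\mathbb R^N$ if
$$0\le D_k-w_k\le\gamma\ \text{ for all }k,\qquad \sum_k(D_k-w_k)\le N\mu+\beta.$$
Let $d(a)=\mu+1/a-\nu(\theta(a))$. This function is continuous and satisfies
$$\max\{\mu,1/a\}\le d(a)\le\mu+1/a. \tag{12}$$

**Lemma 2.** *Let $a,\epsilon>0$, $\beta\ge0$, and $d=d(a)$. For all large $N$ there is an indexed family $\mathcal W$ of words in $(0,\infty)^N$ such that:*

1. *$\ln|\mathcal W|\ge N(ad+\psi(a)-\epsilon)$;*
2. *$\sum_kw_k+N\mu+\beta\le N(d+\epsilon)$ for every $w\in\mathcal W$;*
3. *for every $D\in\mathbb R^N$, fewer than $N$ members of $\mathcal W$ are consistent with $D$.*

*Proof.* Put $\theta=\theta(a)$ and fix $\delta>0$. Let $\gamma'=\gamma+\delta$, and let $Z'$ and $\nu'$ be $Z(\theta)$ and $\nu(\theta)$ computed with $\gamma'$ in place of $\gamma$.

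Let $W=U+V$, with $U$ and $V$ independent and distributed as follows. The variable $U$ is zero with probability $a/\theta$, and otherwise exponential with rate $a$. The variable $V$ equals $j\gamma'$ with probability $(1-e^{-\theta\gamma'})e^{-\theta\gamma'j}$ for $j=0,1,\dots$, and $V=0$ if $\gamma=\infty$. The mean of $W$ is $\bar w=1/a-\nu'$. For every $s\ge0$,
$$\mathbb E\big[e^{-\theta(s-W)}\mathbf 1\{0\le s-W<\gamma'\}\big]=aZ'e^{-as}. \tag{13}$$
Indeed, given $U\le s$, exactly one value of $V$ contributes, and the conditional expectation is $\theta Z'e^{-\theta(s-U)}$. Then (13) follows from
$$\mathbb E\big[\theta e^{-\theta(s-U)}\mathbf 1\{U\le s\}\big]=ae^{-\theta s}+a(\theta-a)\int_0^se^{-av-\theta(s-v)}dv=ae^{-as}.$$

Call a word $w$ *typical* if $|\sum_kw_k-N\bar w|\le N\delta$. Say that it *matches* $Y\in\{0,\delta,2\delta,\dots\}^N$ if it is typical and
$$0\le Y_k-w_k<\gamma'\ \text{ for all }k,\qquad \sum_k(Y_k-w_k)\le N(\mu+2\delta).$$
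For $N\ge\beta/\delta$, a typical word consistent with $D$ matches the vector with entries $Y_k=\delta\lceil D_k/\delta\rceil$.

Since $\theta\ge a$, a word that matches $Y$ satisfies
$$\begin{aligned}1&\le\exp\Big\{(\theta-a)\Big[N(\mu+2\delta)-\sum_k(Y_k-w_k)\Big]+a\Big[\sum_kw_k-N(\bar w-\delta)\Big]\Big\}\\&=e^{N[(\theta-a)(\mu+2\delta)-a(\bar w-\delta)]}\prod_ke^{aY_k}e^{-\theta(Y_k-w_k)}.\end{aligned}$$
By (13), a word made of independent copies of $W$ therefore matches a given $Y$ with probability $p\le\min\{1,e^{-NI}\}$, where
$$I=a(\bar w-\delta)-(\theta-a)(\mu+2\delta)-\ln(aZ').$$
As $\delta\to0$, we have $I\to ad+\psi(a)$ and $\bar w+\mu\to d$.

Draw $M=\lceil e^{NI}\rceil$ such words independently, so that $Mp\le2$. The probability that $N$ or more of them match a given $Y$ is at most $\binom MNp^N\le2^N/N!$. Only vectors with $\sum_kY_k\le N(\bar w+\mu+3\delta)$ can be matched, and there are $e^{O(N)}$ of these. Hence, with probability tending to one, no $Y$ is matched $N$ times.

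By the law of large numbers and Markov's inequality, at least half of the words are typical, also with probability tending to one. Fix a draw with both properties and keep its typical words. Add $\delta$ to every entry, which makes the entries positive and does not affect property 3. Properties 1 and 2 hold for $\delta$ small and $N$ large. ∎

A *code* with parameters $(\ell,\tau,N,b)$ is a protocol for sending an $\ell$-bit message. A run starts at a time known to both sides, with all channels idle. It uses at most $N$ packets per channel and at most $b$ bits in total. On each channel the waiting times are positive and sum to at most $\tau$. If $\kappa=0$, the packet sizes are fixed in advance.

Whatever the delays, a run must end either with the correct message or with an erasure, and both sides must know which. The run is *successful* if it ends with the correct message within time $\tau$. The code is *reliable* on a delay class if all its runs are successful for delays in that class.

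**Lemma 3.** *If $R>R^*(\gamma,\mu)$ and $\beta\ge0$, there is a code reliable on $\mathcal D(\gamma,\mu,\beta)$ with $\ell>h\tau$ and $b\le R\tau$.*

*Proof.* Let $\varphi(r)=(1+r)\ln(1+r)-r\ln r$, with $\varphi(0)=0$. We first find $a>0$ and a real number $g\ge g_0$ such that, with $d=d(a)$,
$$mg=Rd,\qquad m\big[ad+\psi(a)+g\ln2+\kappa\varphi(g-g_0)\big]>Hd. \tag{14}$$

For $\eta>0$, let $g_\eta=g_0+\kappa/(e^\eta-1)$ and $r_\eta=mg_\eta/d(a_\eta)$. Direct substitution gives
$$\kappa\varphi(g_\eta-g_0)=\eta g_\eta+\chi(\eta).$$
The function $r_\eta$ is continuous, and by (12) it tends to zero as $\eta\to\infty$. Indeed, $g_\eta\to0$ if $g_0=0$, while $a_\eta\to0$ if $g_0\ge1$.

Suppose that $r_\eta=R$ for some $\eta$, and take $a=a_\eta$ and $g=g_\eta$. The left side of the inequality in (14) is then $d\,[ma_\eta+(\ln2+\eta)R]$. This exceeds $Hd$ because $R>R^*$.

Otherwise $r_\eta<R$ for all $\eta$. This forces $\kappa=0$, since for $\kappa=1$ both $a_\eta$ and $g_\eta$ tend to infinity as $\eta\to0$, and hence so does $r_\eta$. Letting $\eta\to0$ gives $mg_0\le Rd(a_0)$ and $R^*\ge(H-ma_0)/\ln2$. So (14) holds with $a=a_0$ and $g=Rd(a_0)/m$.

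Now take $\mathcal W$ from Lemma 2. On each channel, a message consists of a member $w$ of $\mathcal W$ and a string of $\lceil gN\rceil$ bits, cut into $N$ packets of size at least $g_0$. If $\kappa=0$, the cuts are fixed. If $\kappa=1$, they are part of the message, and by Stirling's formula they multiply the number of messages by
$$\binom{\lceil gN\rceil-g_0N+N-1}{N-1}=e^{N\varphi(g-g_0)+o(N)}.$$

The sensor sends packet $k$ a time $w_k$ after the previous reception, or after the start of the run if $k=1$. Once packet $N$ arrives, both sides know the resulting intervals $D_1,\dots,D_N$. Both list the members of $\mathcal W$ consistent with them, of which there are fewer than $N$.

After a further wait of $\mu$, the sensor sends a closing packet of $\max\{g_0,\lceil\log N\rceil\}$ bits. It contains the position of $w$ in the list, or zero if $w$ is absent. A zero on any channel declares an erasure. Contents are never corrupted, so a wrong message is never accepted.

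For delays in $\mathcal D(\gamma,\mu,\beta)$, the word $w$ is always on the list, and the run lasts at most $N(d+\epsilon)+2\mu$. Set $\tau=N(d+2\epsilon)$. For large $N$ the code is reliable, with $N+1$ packets per channel, and
$$b=mgN+O(\log N)\le R\tau.$$
Finally, $\ell\ln2$ is at least $mN$ times the bracket in (14), minus $mN\epsilon+o(N)$. This exceeds $H\tau$ for small $\epsilon$ and large $N$. ∎

### B. A strategy for unknown delay bounds

Because a code detects its own failures, codes can be tried and discarded, as in identification by enumeration [19].

*Proof of Theorem 2.*

*Step 1: the message.* Use coordinates in which $A$ is in real Jordan form, and enclose the initial ball in a cube. Let $\lambda_i$ be the eigenvalue associated with coordinate $i$, and set
$$p_i(t)=\Big\lfloor\frac{(\operatorname{Re}\lambda_i+\sigma)^+}{\ln2}\,t+\sqrt t\Big\rfloor.$$
Expand each coordinate of $x(0)$ in binary relative to the cube. Merge the digits into one sequence, placing digit $p$ of coordinate $i$ according to the first time at which $p_i(t)\ge p$. The first $\lfloor ht+n\sqrt t\rfloor$ terms then contain $p_i(t)$ digits of every coordinate $i$.

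Let $\xi(t)$ be the center of the box specified by the digits delivered up to time $t$, and set
$$\hat x(t)=e^{At}\xi(t)+\int_0^te^{A(t-s)}Bu(s)\,ds.$$
Then $z(t)=e^{At}(x(0)-\xi(t))$. A Jordan block of $e^{At}$ has norm at most $c(1+t)^ne^{t\operatorname{Re}\lambda_i}$. So whenever at least $ht+n\sqrt t$ digits have been delivered,
$$\|z(t)\|\le c(1+t)^n2^{-\sqrt t}e^{-\sigma t}. \tag{15}$$
On any bounded time interval, $z$ is uniformly bounded. It therefore suffices to deliver that many digits by every time $t\ge t_0$, with $t_0$ depending only on the delay class.

*Step 2: a countable library.* By (4) and (5), $R^*$ is nondecreasing in $\gamma$ and $\mu$. Multiplying both by $\alpha\ge1$ replaces $\psi(a)$ by $\psi(\alpha a)$ and $a_\eta$ by $a_\eta/\alpha$. Hence
$$R^*(\alpha\gamma,\alpha\mu)\le R^*(\gamma,\mu)+(\alpha-1)h. \tag{16}$$
For every rational tuple $(\gamma,\mu,\beta,R)$ with $R>R^*(\gamma,\mu)$, allowing $\gamma=\infty$, choose a code from Lemma 3. Enumerate these codes, with parameters $(\ell_j,\tau_j,N_j,b_j)$, and call $b_j/\tau_j$ the *price* of code $j$.

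By monotonicity and (16), for any real $(\gamma,\mu,\beta)$ and any $R>R^*(\gamma,\mu)$, the library contains a code of price at most $R$ that is reliable on $\mathcal D(\gamma,\mu,\beta)$. Choose release times $T_j\uparrow\infty$ so large that
$$\sum_{i\le j}(1+\tau_i+N_i+b_i)\le T_j^{1/4},\qquad \frac{\ell_j}{\tau_j}\ge h+T_j^{-1/4}. \tag{17}$$

*Step 3: the strategy.* Whenever no run is in progress, send the next undelivered digits with the cheapest code that has been released and not discarded, breaking ties by index. If there is no such code, wait for the next release.

A successful run of code $j$ is padded to last exactly $\tau_j$. An unsuccessful run is carried to its end, its message is ignored, and its code is discarded permanently.

These decisions are functions of the record, so the two sides agree on them, and sizes are predictable when $\kappa=0$. Only finitely many codes are released in bounded time, so only finitely many packets are sent in bounded time.

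*Step 4: performance.* Fix $(\gamma,\mu,\beta)$ and $R>R^*(\gamma,\mu)$. Let code $j^*$ be reliable on this class, with price at most $R$. It is never discarded. After time $T_{j^*}$, a run is therefore always in progress, and each new run has price at most $R$.

By (2), a run of code $j$ lasts at most $\tau_j+N_j\mu+\beta$. Each code has at most one unsuccessful run, and a code used by time $t$ has $T_j\le t$. Consider the unsuccessful runs started by time $t$, together with the run in progress at $t$. By (17), they occupy at most $2(1+\mu+\beta)t^{1/4}$ time and use at most $2t^{1/4}$ bits.

Each completed successful run delivers at least $h+t^{-1/4}$ digits per unit time, again by (17). The number of digits delivered by time $t$ is thus at least
$$(h+t^{-1/4})\big(t-T_{j^*}-2(1+\mu+\beta)t^{1/4}\big)=ht+t^{3/4}-O(t^{1/4}).$$
This exceeds $ht+n\sqrt t$ for $t\ge t_0$, uniformly over initial states and delays in the class. By (15), the strategy is $\sigma$-convergent.

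The finitely many runs started before $T_{j^*}$ contribute a constant number of bits, so $b_s(t)\le Rt+2t^{1/4}+c$. Hence $R_s\le R$. The strategy does not depend on $R$, so $R_s\le R^*(\gamma,\mu)$.

Finally, $u=-F\hat x$ gives $\dot x=(A-BF)x+BFz$, and the bound on $x$ follows by variation of constants. ∎

**Remark 2.** The constant in (3) is not optimized and can be very large. If a finite $\gamma$ is known, it can be reduced without changing $R_s$. Send $p$ digits of every coordinate in one packet at time zero, and start the strategy at time $\gamma$ on the remaining digits. Then $\|z(t)\|\le c2^{-p}e^{-\sigma t}$ for all $t\ge\gamma$, with $c$ independent of $p$.

### C. Bounded disturbances

Now add to (1) a disturbance $\omega(t)$ with $\|\omega(t)\|\le\bar\omega$. The sensor may use its past state measurements.

**Corollary 1.** *Compute $R^*(\gamma,\mu)$ with $\sigma=0$.*

1. *If $R>R^*$, then for every $\beta$ there is a strategy, depending on $(\gamma,\mu,\beta,R,\bar\omega)$, that keeps $z$ uniformly bounded with $R_s\le R$ on $\mathcal D(\gamma,\mu,\beta)$.*
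2. *If $R<R^*$, then for some $\beta$ no such strategy exists.*

*If $(A,B)$ is stabilizable, the same statements hold for $x$.*

*Proof.* Part 2 is Theorem 1 with $\omega=0$, applied to a rate between $R$ and $R^*$.

For part 1, repeat a code from Lemma 3 every $\tau$ seconds. This delivers $k\ell$ bits in each period of length $T=k\tau$, with $R_s\le R$. By the Jordan form, $e^{AT}\mathcal B(1)$ can be covered by $e^{HT+o(T)}$ balls of radius $1/2$. Since $\ell>h\tau$, we can fix $k$ so that $2^{k\ell}$ balls suffice.

We now use the standard recursive quantizer [1]. Suppose both sides know a ball of radius $r$ containing $x(jT)$. During the next period, the sensor identifies a ball of radius $r/2$ containing $e^{AT}x(jT)$. Knowing its own input, the controller then locates $x((j+1)T)$ within radius $r/2+\bar\omega Te^{\|A\|T}$. This is at most $r$ if $r\ge L$ is chosen large enough.

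Propagating the center of the ball through (1) keeps $z$ bounded between these times. A stabilizing feedback $u=-F\hat x$ then keeps $x$ bounded. ∎

## V. Comparison with threshold triggering and time triggering

Let $H_b$ be the binary entropy function in bits, and let $\varphi$ be as in the proof of Lemma 3.

**Corollary 2.** *Suppose $h>0$. Then $R^*(\gamma,\mu)<h$ for all $\gamma,\mu,m,g_0,\kappa$. Moreover, the following hold.*

1. *If $\kappa=0$ and $g_0=0$, then $R^*=(h-ma_0/\ln2)^+$. In particular,*
$$R^*(\gamma,\gamma)=\Big(h-\frac m\gamma\Big)^+,\qquad R^*(\infty,\mu)=\Big(h-\frac{m}{e\mu\ln2}\Big)^+.$$
2. *If $g_0=1$, then in the three cases below $R^*=mr/\mu$, where $r>0$ is the unique solution of the stated equation.*

| Sizes | Delay bound | Equation |
|---|---|---|
| predictable | $\mu=\gamma$ | $r+H_b(\min\{r,1/2\})=h\mu/m$ |
| predictable | $\gamma=\infty$ | $r+\bar r\log(1/\bar r)=h\mu/m$, with $\bar r=\min\{r,1/e\}$ |
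| free | $\mu=\gamma$ | $r+\varphi(r)/\ln2=h\mu/m$ |

*Proof.* For $\eta\ge1$, the ratio in (5) is at most $H/(1+\ln2)<h$. For $\eta\le1$, we have $\chi(\eta)\ge-g_0$, so $a_\eta\ge\psi^{-1}(g_0)>0$. Hence the supremum is less than $h$.

If $\mu=\gamma$, then $\psi(a)=-\ln(e^{a\gamma}-1)$. If $\gamma=\infty$, then $\psi(a)=-1-\ln(a\mu)$ for $a\le1/\mu$. Part 1 follows because $\chi\equiv0$ in that case.

For part 2, a rate $R=mr/\mu\ge0$ satisfies $R\ge R^*$ exactly when
$$\frac{H\mu}{m}\le r\ln2+\inf_{\eta>0}(\eta r+\mu a_\eta).$$
In the three cases, $\mu a_\eta$ equals $\ln(1+e^{-\eta})$, $e^{-1-\eta}$, and $-\ln(1-e^{-\eta})$, respectively. The corresponding infima are $(\ln2)H_b(\min\{r,1/2\})$, $\bar r\ln(1/\bar r)$, and $\varphi(r)$. ∎

**Remark 3 (threshold triggering).** The setting of [4, Theorem 7] corresponds to real $\lambda_i>0$, $m=n$, $\mu=\gamma$ and $\kappa=0$. Its formula permits empty packets, so we take $g_0=0$. The sufficient rate there is $\sum_iS_i$, where
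$$S_i=\frac{\lambda_i+\sigma}{\sigma\gamma-\ln\rho_i}\left(1+\log\frac{b_0\gamma(\lambda_i+\sigma)}{\ln(1+\rho_ie^{-(\lambda_i+\sigma)\gamma})}\right)^+$$
with design parameters $0<\rho_i<1$ and $b_0>1$.

Put $h_i=(\lambda_i+\sigma)/\ln2$. Since $\ln(1+\rho_ie^{-(\lambda_i+\sigma)\gamma})\le\rho_ie^{-\sigma\gamma}$, we have $S_i>h_i$ whenever $h_i\gamma\ge1$. Consequently, for all delays and design parameters,
$$R^*\le\sum_i(h_i-1/\gamma)^+\le\sum_iS_i.$$
If $h_i\gamma\ge1$ for every $i$, then $R^*=h-n/\gamma<h<\sum_iS_i$. This is compatible with the necessary condition of [4], which constrains only its own triggering rule.

**Remark 4 (time triggering and the critical delay).** If transmission times and sizes do not depend on the state, then for fixed delays $b$ bits produce at most $2^b$ records, and the rate $h$ is necessary. By Corollary 2, event triggering is strictly cheaper at every finite delay. The crossing above the entropy rate found in [4], [5] is therefore a feature of the threshold rule.

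The inverse entropy rate nevertheless remains a critical delay. With one channel, a peak bound, and predictable and possibly empty packets, $1/h$ is exactly the largest $\gamma$ for which $R^*=0$. If packets must contain at least one bit, the minimum rate at that delay is approximately $0.227h$.

**Remark 5.** The first equation in the table has the form of the free-symbol condition of [9], with the delay bound playing the role of the symbol period. The constant $1/(e\mu)$ in part 1 is the exponential-server capacity of [11]. Here it is achieved for every admissible delay sequence and with no probability of error.

## VI. Conclusions

For acknowledged channels carrying one packet at a time, the minimum transmission rate under peak and windowed-average delay bounds is given by (5). The lower bound holds for all deterministic causal strategies, and one strategy attains it without knowing the delay bounds. With known delay parameters, the same threshold applies under bounded disturbances.

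The construction uses long codes obtained by a probabilistic argument, and we make no claim about its computational cost. Open problems include the minimum rate for a prescribed overshoot, the exact rate for a fixed burst allowance, and average-bounded delay without acknowledgments.
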